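\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\Ex{\mathbb{E}}
\def\D{\mathcal{D}}
\def\bigO{\mathcal{O}}
\def\eps{\epsilon}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\Diag}{Diag}

\title{The Cube-Root Barrier for the A-Optimal Experimental Design Problem:
A Tight Conditional Lower Bound on Parallel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parallel time needed to approximate A-optimal designs. For a model with $n$ parameters and constants $c>1$ and $0\le\kappa<1$, a design within a factor $cn^{\kappa}$ of optimal can be found with polynomial work in time $n^{(1-\kappa)/3}$, up to polylogarithmic factors. Our main result is a conditional lower bound with the same exponent. It holds for every algorithm with polynomial work, however it accesses the data, and for every matrix mean with a negative exponent. The assumption, which is stronger than $\mathrm{P}\ne\mathrm{NC}$, is that $T$ reversible gates on $k\log T$ bits cannot be evaluated in time $T^{1-\delta}$ with work $T^{o(k)}$. Under it, a constant-factor approximation takes time $n^{1/3-o(1)}$, and the factor $\bigO(n)$ attained by a D-optimal design cannot be improved to $n^{1-\delta}$ in polylogarithmic time. The underlying reduction is unconditional.
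\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal Experimental Design}\label{sec:intro}

An experimenter observes $x^T\theta$ up to uncorrelated errors of equal variance. The vector $\theta\in\R^n$ is unknown, and $x$ may be any of $m$ given points $x_1,\dots,x_m$ that span $\R^n$. A \emph{design} is a vector $u\ge0$ with $e^Tu=1$, where $e$ is the all-ones vector. It prescribes the share of the observations taken at each point, and its information matrix is
\[
M(u):=\sum_{i=1}^m u_ix_ix_i^T .
\]
We use the same notation for weights that do not sum to one. Designs are compared through the matrix means
\[
\phi_0(C)=(\det C)^{1/n},\qquad
\phi_p(C)=\Bigl(\frac1n\trace C^p\Bigr)^{1/p}\ \ (-\infty<p<0),\qquad
\phi_{-\infty}(C)=\lambda_{\min}(C),
\]
which are set to zero on singular matrices. They are positively homogeneous and increasing in the Loewner order. The design problem is
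\[
(\D_p)\qquad \phi_p^*:=\max\{\phi_p(M(u)):\ e^Tu=1,\ u\ge0\}.
\]
The values $p=0,-1,-\infty$ give D-, A- and E-optimality.

\begin{definition}
A design $u$ is \emph{$\rho$-approximate} for $(\D_p)$ if $\phi_p(M(u))\ge\phi_p^*/\rho$.
\end{definition}

Ahipa\c{s}ao\u{g}lu \cite{Ahi} carried the Frank-Wolfe methods for D-optimality over to A-optimality. She proposed starting them from a nearly D-optimal design, having shown that such a design is $\bigO(n)$-approximate for the A-criterion. This starting point can now be computed in $\bigO(\log m)$ rounds of linear algebra \cite{CCLY}. We ask how many further rounds are needed to remove the factor $n$, or a part of it, when the method is arbitrary.

Under Assumption~\ref{ass:seq} below, which says that long computations on a small memory are inherently sequential, the answer is that reaching the ratio $\rho=cn^\kappa$ with polynomial work takes parallel time
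\[
(n/\rho)^{1/3}\,n^{\pm o(1)},
\]
up to factors polylogarithmic in the input length. Here $c>1$ and $0\le\kappa<1$ are fixed. The upper bound (Theorem~\ref{thm:upper}) is unconditional and adapts known techniques. The lower bound (Theorem~\ref{thm:lower}) is our main result, and it holds for every $p<0$. It comes from an unconditional reduction (Theorem~\ref{thm:red}) that fits a small-memory computation of $T$ steps into a design problem with gap $\rho$ and only about $\rho T^3$ parameters.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Parallel Algorithms and Sequential Programs}\label{sec:model}

The data are rational, and $N$ denotes their total length in bits.

\begin{definition}
A \emph{parallel algorithm} is a family of Boolean circuits with fan-in two and size $N^{\bigO(1)}$, with one circuit for each choice of $n$, $m$ and the length of the entries. Its \emph{time} is the depth of the circuit.
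\end{definition}

We do not require uniformity, which only strengthens the lower bound. Products, determinants and inverses of rational matrices can be computed in time $\bigO(\log^2N)$ \cite{Csa,BCP}. A lower bound on time therefore bounds the iteration count of every method whose iterations consist of such operations on numbers of polynomial length. This includes Frank-Wolfe, multiplicative and interior-point methods.

\begin{definition}
A \emph{program} of length $T$ on $s$ wires is a list of instructions $(j_t^0,j_t^1,j_t^2,g_t)$, $t=1,\dots,T$, where $j_t^0,j_t^1,j_t^2\in\{1,\dots,s\}$ are distinct and $g_t:\F_2^2\to\F_2$. Its states $z^t\in\F_2^s$ start at $z^0=0$. Instruction $t$ reads the pair $b^t$ formed by the bits $j_t^1$ and $j_t^2$ of $z^{t-1}$, and adds $g_t(b^t)$ to bit $j_t^0$ to obtain $z^t$. The program \emph{accepts} if $g_T(b^T)=1$, and \emph{rejects} otherwise. The problem $\mathrm{EVAL}_k$ is to decide whether a given program of length $T$ on $s=\lceil k\log_2T\rceil$ wires accepts.
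\end{definition}

There are two evident ways to solve $\mathrm{EVAL}_k$. Running the instructions in order takes depth about $T$. Tabulating each instruction on all $2^s$ states and composing the tables takes polylogarithmic depth, but size $T^{k+\bigO(1)}$. We will assume that a polynomial saving in depth requires a size exponent that grows linearly in $k$.

\begin{assumption}\label{ass:seq}
For every $\delta>0$ there is $\gamma>0$ such that, for infinitely many integers $k$, $\mathrm{EVAL}_k$ has no circuits of size $\bigO(T^{\gamma k})$ and depth $\bigO(T^{1-\delta})$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:seq} is unproved and is stronger than $\mathrm{P}\ne\mathrm{NC}$. Some assumption is unavoidable at present: approximate A-optimal designs can be found in polynomial time, so an unconditional lower bound of our kind would separate these classes. Assumption~\ref{ass:seq} is a worst-case relative of the assumptions on iterated functions behind proofs of sequential work and delay functions \cite{MMV,BBBF}. If it failed, one could polynomially speed up exponentially long iterations of every $s$-bit permutation made of $s^{\bigO(1)}$ reversible gates, with work far below $2^s$. Only Section~\ref{sec:lower} uses it.
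\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existing Algorithms and Lower Bounds}\label{sec:lit}

Vertex-direction methods for the A-criterion go back to Fedorov \cite{Fed}. The iteration bounds in \cite{Ahi} are proportional to a bound on $\max_ix_i^TM(u)^{-1}x_i$ along the iterates, a quantity that is never smaller than $n$. For the D-criterion, Cohen, Cousins, Lee and Yang \cite{CCLY} showed that the multiplicative algorithm reaches the ratio $1+\eps$ in $\bigO(\eps^{-1}\log m)$ iterations; see \cite{Zhao,ChuLi} for extensions.

The exponent $1/3$ is familiar from the related problems of $\ell_1$ and $\ell_\infty$ regression. The width reduction of Christiano et al.\ \cite{CKMST} leads to about $m^{1/3}$ linear solves at constant accuracy, and Ene and Vladu \cite{EV} gave a simple reweighting scheme with this count. Jambulapati, Liu and Sidford \cite{JLS} replaced $m$ by $n$ for $\ell_\infty$ regression using Lewis weights, which here amount to a D-optimal design; see also \cite{ENV}. Section~\ref{sec:alg} transfers these ideas to the A-criterion, and we claim no novelty for the method. The E-optimal problem is a covering semidefinite program. Whether positive semidefinite programs with covering constraints can be approximated in polylogarithmically many iterations is posed as an open problem in the note that precedes \cite{JLLPT}.

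Polynomial lower bounds on parallel time are known for convex optimization in oracle models \cite{Nem,DG,CJJ}. They work by hiding the instance, so they do not constrain an algorithm that is handed the points $x_i$. For explicit instances, linear programming is P-complete \cite{DLR}. Kalai, Raz and Regev \cite{KRRe} used the no-signaling proofs of \cite{KRRo} to show that approximating it on a fixed polyhedron is P-hard under polylogarithmic-space reductions. From those papers, and from the refereed games of Feige and Kilian \cite{FK}, we borrow the idea of following a computation through a low-degree encoding of its state, so that errors add up instead of multiplying. To our knowledge, no earlier result gives either the exponent $1/3$ or the threshold $n$ for algorithms with unrestricted access to the data. Both require a reduction that wastes almost no dimensions. The new ingredient that makes this possible is Lemma~\ref{lem:finger}.

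%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An Algorithm for the A-Optimal Problem and Its Analysis}\label{sec:alg}

We may assume that $m\ge2$ and that no $x_i$ is zero. Write $\omega_i(u):=x_i^TM(u)^{-1}x_i$. The first lemma is the argument of \cite{CCLY} with rounding added.

\begin{lemma}[Initialization]\label{lem:init}
A design $u^D$ with $x_ix_i^T\preceq2nM(u^D)$ for all $i$ can be computed in time $\bigO(\log^3N)$. It is $2n$-approximate for every $(\D_p)$.
\end{lemma}

\begin{proof}
Let $u^0=e/m$, and let $u_i^{t+1}$ be $u_i^t\omega_i(u^t)/n$ rounded down to three significant bits. Since $\sum_iu_i\omega_i(u)=n$, we have $e^Tu^t\le1$. The function $1/\omega_i(u)=\min\{y^TM(u)y:x_i^Ty=1\}$ is positive and concave, so $\ln\omega_i$ is convex. Let $J=\lceil\log_{3/2}m\rceil$ and let $\bar u$ be the average of $u^0,\dots,u^{J-1}$. Then
\[
\frac{\omega_i(\bar u)}{n}\le\prod_{t<J}\Bigl(\frac{\omega_i(u^t)}{n}\Bigr)^{1/J}
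\le\frac43\Bigl(\frac{u_i^J}{u_i^0}\Bigr)^{1/J}\le\frac43\,m^{1/J}\le2 .
\]
Passing to $u^D=\bar u/e^T\bar u$ does not increase $\omega_i$. Hence $x_ix_i^T\preceq 2nM(u^D)$, and so $M(u)\preceq2nM(u^D)$ for every design $u$. Finally, $\omega_i(u^t)\ge\|x_i\|^2/\max_l\|x_l\|^2$, so all weights have polynomial length and each iteration takes time $\bigO(\log^2N)$.
\end{proof}

For weights $v$ with $M(v)\succ0$ define
\[
E(v):=\frac1{\trace M(v)^{-1}},\qquad G(v):=E(v)M(v)^{-1},\qquad \gamma_i(v):=\|G(v)x_i\|^2,
\]
and let $E^*=\phi_{-1}^*/n$ be the largest value of $E$ on designs. The algorithm below mixes Frank-Wolfe steps with multiplicative steps.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1}\\[2pt]
\textbf{Input:} $x_1,\dots,x_m$, a target $V>0$, a threshold $W\ge2$, and $\tau\in(0,1]$.\\
\textbf{Step 0.} Set $v=u^D+e/m$.\\
\textbf{Step 1.} If $E(v)\ge Ve^Tv/(1+\tau)$, \textbf{STOP} and return $v/e^Tv$.\\
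\textbf{Step 2.} If some $i$ has $\gamma_i(v)\ge WV$, add $\tau/(2n)$ to one such $v_i$ and \textbf{go to} Step 1.\\
\textbf{Step 3.} Multiply by $1+\tau$ every $v_i$ with $\gamma_i(v)\ge(1+\tau)V$. \textbf{Go to} Step 1.
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:steps}
If $\mu:=(E^*/V)^{1/2}\ge1+\tau$, then Algorithm 1 returns a design $u$ with $E(u)\ge V/(1+\tau)$ after at most
\[
1+\frac{8n}{\tau^2W}+\frac{4\sqrt W}{\tau\mu}\log_{1+\tau}\frac{4m}{\tau}
\]
updates.
\end{lemma}

\begin{proof}
Each update adds a vector $\Delta\ge0$ with $M(\Delta)\preceq\tau M(v)$; for Step 2 this follows from Lemma~\ref{lem:init}. Apply the inequality $(I+Z)^{-1}\preceq I-Z/(1+\tau)$, valid for $0\preceq Z\preceq\tau I$, to $Z=M(v)^{-1/2}M(\Delta)M(v)^{-1/2}$. It gives
\[
\trace M(v+\Delta)^{-1}\le\trace M(v)^{-1}-\frac1{1+\tau}\sum_i\Delta_i\,x_i^TM(v)^{-2}x_i .
\]
Since $1/(a-b)\ge1/a+b/a^2$ for $0\le b<a$, we obtain
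\begin{equation}\label{eq:gain}
E(v+\Delta)-E(v)\ge\frac1{1+\tau}\sum_i\Delta_i\gamma_i(v)\ge Ve^T\Delta .
\end{equation}
Thus $E(v)\ge V(e^Tv-2)$ throughout. Consider a sequence of updates after which the test in Step 1 still fails. At that moment $e^Tv<2(1+\tau)/\tau\le4/\tau$ and $E(v)<2V/\tau$.

By (\ref{eq:gain}), each update in Step 2 raises $E$ by at least $\tau WV/(4n)$. Hence there have been at most $8n/(\tau^2W)$ of them.

Suppose there have been $J\ge1$ updates in Step 3, and let $\bar G$ be the average of the matrices $G(v)$ used in them. Then $\trace\bar G=1$. For an optimal design $u^*$, the Cauchy-Schwarz inequality gives $1\le\trace(\bar GM(u^*)\bar G)\trace M(u^*)^{-1}$. So some $i$ has $\|\bar Gx_i\|\ge\sqrt{E^*}=\mu\sqrt V$. The weight $v_i$ has been multiplied at most $J_0=\log_{1+\tau}(4m/\tau)$ times. On those occasions $\gamma_i<WV$, and on the other passes through Step 3, $\gamma_i<(1+\tau)V$. By the triangle inequality,
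\[
J\mu\le J_0\sqrt W+J\sqrt{1+\tau}.
\]
As $\mu-\sqrt{1+\tau}\ge\mu(1-(1+\tau)^{-1/2})\ge\tau\mu/4$, the bound follows.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Fix $c>1$ and $\kappa\in[0,1)$. There is a parallel algorithm that finds a $cn^\kappa$-approximate design for $(\D_{-1})$ in time $\bigO(n^{(1-\kappa)/3}\log^3N)$.
\end{theorem}

\begin{proof}
Let $\rho=cn^\kappa$ and $W=2\lceil(n^2\rho)^{1/3}\rceil$, and fix a rational $\tau\in(0,1]$ with $(1+\tau)^4\le c$. Since $E(u^D)\le E^*\le2nE(u^D)$, one of the $\bigO(\log 2n)$ targets $V=(1+\tau)^lE(u^D)$, with $l$ an integer and $|l|=\bigO(\log2n)$, satisfies
\[
(1+\tau)E^*/\rho\le V\le(1+\tau)^2E^*/\rho .
\]
For this target, $\mu^2\ge\rho/(1+\tau)^2\ge(1+\tau)^2$. By Lemma~\ref{lem:steps}, Algorithm 1 returns a $\rho$-approximate design within $\bigO(n^{(1-\kappa)/3}\log m)$ updates. Run all targets side by side for that many updates and keep the best design returned. Each weight is multiplied only $\bigO(\log m)$ times, so exact arithmetic uses numbers of polynomial length, and an update takes time $\bigO(\log^2N)$.
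\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Fingerprints}\label{sec:finger}

We turn to the lower bound. It needs a function that recognizes when two states of a program are equal, and whose smallness on unequal states can be enforced by few linear inequalities.

For $a,w\in\F_2^s$ let $\chi_a(w)=(-1)^{a\cdot w}$. Every $f:\F_2^s\to\R$ has a unique expansion $f=\sum_a\hat f(a)\chi_a$. Put $\|\hat f\|_1=\sum_a|\hat f(a)|$. The \emph{rank} of $f$ is the dimension over $\F_2$ of the span of $\{a:\hat f(a)\ne0\}$.

\begin{definition}\label{def:finger}
A \emph{fingerprint} on $s$ bits with $r$ parts, rank $L$ and error $\eps$ is a family of functions $f_{j,l}:\F_2^s\to\R$, $1\le j\le s$, $1\le l\le r$, such that
\begin{itemize}
\item[(i)] the sum $f:=\sum_{l=1}^rf_{j,l}$ does not depend on $j$, and $f(0)\ge1/2$;
\item[(ii)] $|f_{j,l}(w)|\le\eps/r$ whenever $w_j=1$;
\item[(iii)] each $f_{j,l}$ has rank at most $L$.
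\end{itemize}
Its \emph{spectrum} $S$ is the set of all $a$ with $\hat f_{j,l}(a)\ne0$ for some $j$ and $l$.
\end{definition}

The spectrum will determine the number of parameters, and we will reduce its size to about $(r/\eps)^2$. A tight bound therefore needs $r$ to be a very small power of $1/\eps$. A plain average of $r$ hash tests of rank below $s$ cannot do this, because each test is passed by some $w\ne0$, which forces $\eps\ge1/r$. We cancel these false passes by inclusion and exclusion over an arrangement of hyperplanes. Negative weights were used to reduce error in a different setting in \cite{BCG}.

\begin{lemma}[Few Parts, Small Error]\label{lem:finger}
Let $s\ge h\ge1$ be integers and let $K\ge32hs$ be a power of two. Put
\[
\lambda=(4h+1)\log_2K,\qquad d=\bigl\lceil(s/\lambda)^{1/(2h)}\bigr\rceil,\qquad
L=\lambda(2hd)^{2h-1},\qquad B=2h\,4^h .
\]
There is a fingerprint on $s$ bits with $r=2hK$ parts, rank $L$ and error $B(s/K)^h$. Moreover, $f(0)=1$, $\sum_l\|\hat f_{j,l}\|_1\le B$ for every $j$, and every $\hat f_{j,l}(a)$ is an integer multiple of $2^{-L}K^{-2h}$.
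\end{lemma}

\begin{proof}
\emph{The encoding.} Let $\F$ be the field with $Q=2^\lambda=K^{4h+1}$ elements. Fix $d$ elements of $\F$ and the resulting grid of $d^{2h}$ points in $\F^{2h}$. Pad $w\in\F_2^s$ with zeros, cut it into $d^{2h}$ blocks of $\lambda$ bits, and read the blocks, in a fixed basis, as elements of $\F$ attached to the grid points. Let $P_w$ be the interpolating polynomial of degree less than $d$ in each variable. The map $w\mapsto P_w$ is $\F_2$-linear. The total degree of $P_w$ is at most $D=2h(d-1)$, and $D+1\le2hd\le2hs\le K/16$. If $\xi_j$ is the grid point whose block contains bit $j$, then
\begin{equation}\label{eq:nonzero}
w_j=1\quad\Longrightarrow\quad P_w(\xi_j)\ne0 .
\end{equation}

For an affine subspace $U\subseteq\F^{2h}$, possibly empty, let $Z_U(w)$ be $1$ if $P_w$ vanishes at every point of $U$, and $0$ otherwise. This is the indicator of a subspace of $\F_2^s$. Its coefficients $\hat Z_U$ form the uniform probability distribution on the annihilator $A_U$ of that subspace. If $U$ lies in a hyperplane $H$, then $A_U\subseteq A_H$. The restriction of $P_w$ to $H$ is a polynomial of degree at most $D$ in $2h-1$ variables, so
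\begin{equation}\label{eq:rank}
\dim A_H\le\lambda(D+1)^{2h-1}\le L .
\end{equation}

\emph{The hyperplanes.} We draw $2h$ lists, each with $K$ independent members. For $i\le h$, a member of list $i$ is $\{\xi:v\cdot\xi=v_0\}$, with $(v,v_0)$ uniform in $\F^{2h}\times\F$. For $i>h$ we draw a uniform $v\in\F^{2h}$, and for each $j$ the member is $\{\xi:v\cdot(\xi-\xi_j)=0\}$. Denote member $\sigma$ of list $i$ by $H^j_{i,\sigma}$. It does not depend on $j$ if $i\le h$, and it contains $\xi_j$ if $i>h$.

Fix $w$ and $j$ with $w_j=1$. Call a member $H$ of list $i$ \emph{pivotal} if there is an intersection $U$ of members of the other lists, at most one from each, with $Z_U(w)=0$ and $Z_{U\cap H}(w)=1$. The empty intersection is $\F^{2h}$. We claim that the lists can be chosen so that
\begin{equation}\label{eq:pivotal}
\begin{gathered}
\text{all members are hyperplanes and, for all $(w,j)$ with $w_j=1$,}\\
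\text{each list has fewer than $s$ pivotal members.}
\end{gathered}
\end{equation}

To prove this, condition on all lists except list $i$. There are at most $(K+1)^{2h-1}$ intersections $U$. Take one with $Z_U(w)=0$. It is nonempty and is defined by at most $2h-1$ equations, so it contains a line through a point where $P_w\ne0$. On this line $P_w$ has at most $D$ zeros.

If $i>h$ and $\xi_j\in U$, then $Z_{U\cap H}(w)=0$ by (\ref{eq:nonzero}). In all other cases, the affine function defining $H$ restricts to a uniformly random affine function on the line; for $i>h$ this holds because the line misses $\xi_j$. With probability $1-1/Q$ this function has exactly one zero on the line, and that zero is then uniformly distributed. Hence $Z_{U\cap H}(w)=1$ with probability at most $(D+1)/Q$.

The members of list $i$ are therefore pivotal independently, each with probability at most $(K+1)^{2h-1}(D+1)/Q\le1/(16K)$. The probability that $s$ or more of them are pivotal is at most $K^s(16K)^{-s}=16^{-s}$. There are at most $2^s\cdot s\cdot2h$ triples $(w,j,i)$, so the total failure probability is at most $2s^28^{-s}\le1/4$. The probability that some $v$ is zero is at most $2hK/Q<1/4$. This proves the claim, and we fix lists satisfying (\ref{eq:pivotal}).

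\emph{The functions.} Call $\mathcal I=\{1,\dots,h\}$ and $\mathcal I'=\{h+1,\dots,2h\}$ the two \emph{halves}. Fix $j$ and let $\sigma=(\sigma_1,\dots,\sigma_{2h})$ be uniform in $\{1,\dots,K\}^{2h}$. For $J\subseteq\mathcal I\cup\mathcal I'$ put
\[
Y_J:=(-1)^{|J|}Z_U,\qquad\text{where }U=\bigcap_{i\in J}H^j_{i,\sigma_i}.
\]
Define
\[
f:=-\Ex_\sigma\sum_{\emptyset\ne I\subseteq\mathcal I}Y_I .
\]
This function does not depend on $j$, and $f(0)=1$. For nonempty $I\subseteq\mathcal I$ and nonempty $I'\subseteq\mathcal I'$ put
\[
R_I:=-\sum_{J\subseteq\mathcal I'}Y_{I\cup J},\qquad\qquad
R_{I'}:=\sum_{\emptyset\ne J\subseteq\mathcal I}Y_{J\cup I'} .
\]
Let $\mathcal N$ be the family of nonempty sets contained in one half. In $\sum_{J\in\mathcal N}R_J$, each $Y$ whose index meets both halves appears once with each sign. Thus $f=\Ex_\sigma\sum_{J\in\mathcal N}R_J$. Index the parts by the pairs $l=(i,o)$ with $1\le i\le2h$ and $1\le o\le K$, and set
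\[
f_{j,l}:=\Ex_\sigma\Bigl[\mathbf 1\{\sigma_i=o\}\sum_{J\in\mathcal N:\ \min J=i}R_J\Bigr].
\]
These parts sum to $f$, which gives (i).

Every $Z_U$ that occurs in $f_{j,l}$ has $U\subseteq H^j_{i,o}$. By (\ref{eq:rank}), this gives (iii) and the assertion about integer multiples. There are at most $2^h$ sets $J$ with $\min J=i$, and each $R_J$ has at most $2^h$ terms. Hence $\|\hat f_{j,l}\|_1\le4^h/K=B/r$.

It remains to prove (ii). Let $w_j=1$. By (\ref{eq:nonzero}), $Y_{I'}(w)=0$ for every $I'\subseteq\mathcal I'$. So for every $J\in\mathcal N$,
\[
R_J(w)=\pm\sum_{J'}Y_{J\cup J'}(w),
\]
where $J'$ runs over \emph{all} subsets of the half that does not contain $J$. Suppose that, for some $i'$ in that half, $H^j_{i',\sigma_{i'}}$ is not pivotal. Then intersecting with it changes none of the values $Z_U(w)$ in the sum, so the terms $J'$ and $J'\cup\{i'\}$ cancel in pairs and $R_J(w)=0$. Thus $R_J(w)\ne0$ requires all $h$ members chosen in that half to be pivotal. By (\ref{eq:pivotal}) this event has probability at most $(s/K)^h$, and it is independent of $\sigma_{\min J}$. Since $|R_J|\le2^h$, we get
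\[
|f_{j,l}(w)|\le\frac{4^h}{K}\Bigl(\frac sK\Bigr)^h=\frac Br\Bigl(\frac sK\Bigr)^h .\qedhere
\]
\end{proof}

We now shrink the spectrum by sampling characters, as in \cite{BS}. One sample serves all parts, so that (i) remains an exact identity.

\begin{lemma}[Small Spectrum]\label{lem:sample}
Take a fingerprint on $s$ bits with $r$ parts, rank $L$ and error $\eps\le1/2$. Suppose that $f(0)=1$ and $\sum_l\|\hat f_{j,l}\|_1\le B$ for all $j$, where $B\ge1$. Multiplying its coefficients by suitable nonnegative integers gives a fingerprint with $r$ parts, rank $L$ and error $2\eps$, for which
\[
|S|\le12\,sB^2(r/\eps)^2\ln(8sr2^s)
\qquad\text{and}\qquad
\sum_l|\hat f_{j,l}(a)|\le B\quad\text{for all }j,a.
\]
\end{lemma}

\begin{proof}
Let $\Gamma=3B(r/\eps)^2\ln(8sr2^s)$. For $a$ in the spectrum let $\mu_a=\max_{j,l}|\hat f_{j,l}(a)|$, so that $\sum_a\mu_a\le sB$. Let $\pi_a$ be the least of the numbers $1,\frac12,\frac14,\dots$ that is at least $\min\{1,\Gamma\mu_a\}$. Independently for each $a$, multiply all the coefficients $\hat f_{j,l}(a)$ by $1/\pi_a$ with probability $\pi_a$, and by zero otherwise. Ranks do not increase, and $\sum_lf_{j,l}$ is still independent of $j$. If $\pi_a=1$, nothing changes at $a$. If $\pi_a<1$, each new coefficient at $a$ has absolute value at most $1/\Gamma\le1/r$. This proves the last inequality of the lemma.

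For fixed $j,l,w$, the change in $f_{j,l}(w)$ is a sum of independent centered variables. Each is bounded by $1/\Gamma$, and their variances sum to at most $B/\Gamma$. By Bernstein's inequality, the change exceeds $t=\eps/r$ in absolute value with probability at most
\[
2\exp\Bigl(-\frac{\Gamma t^2}{2B+2t/3}\Bigr)\le2\exp\Bigl(-\frac{\Gamma t^2}{3B}\Bigr)=\frac1{4sr2^s}.
\]
So with probability at least $3/4$ no value changes by more than $\eps/r$. In that case the error is at most $2\eps$, and $f(0)\ge1-\eps\ge1/2$. Also $\Ex|S|=\sum_a\pi_a\le2\Gamma sB$, so $|S|\le4\Gamma sB$ with probability at least $1/2$. Some outcome has both properties.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From Programs to Design Problems}\label{sec:red}

Fix a program of length $T$ on $s$ wires, and a fingerprint on $s$ bits with $r$ parts, rank $L$, error $\eps$ and spectrum $S$. Choose $\eps_0>0$ with $\eps_0\|\hat f\|_1\le\eps$. We use
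\[
n=1+4T|S|
\]
variables: $y_0$, and $y(t,a,b)$ for $1\le t\le T$, $a\in S$ and $b\in\F_2^2$. Think of $y(t,a,b)$ as the value of $\chi_a$ before instruction $t$, on the branch in which that instruction reads $b$. The corresponding value after the instruction is abbreviated as
\[
y^+(t,a,b):=(-1)^{a_j\,g_t(b)}\,y(t,a,b),\qquad\text{where }j=j_t^0 .
\]
Let $\mathcal Y\subset\R^n$ be the centrally symmetric polytope defined by the following inequalities.
\begin{itemize}
\item[(a)] Every variable has absolute value at most $1$.
\item[(b)] For all $a\in S$,
\begin{align*}
\Bigl|y_0-\sum_by(1,a,b)\Bigr|&\le\eps_0,\\
\Bigl|\sum_by^+(t,a,b)-\sum_by(t+1,a,b)\Bigr|&\le\eps_0\qquad(1\le t<T),\\
|y(T,a,b)|&\le\eps_0\qquad\text{if }g_T(b)=0 .
\end{align*}
\item[(c)] For all $t$, $b$, $l$ and $\nu\in\{1,2\}$, with $j=j_t^\nu$, and for all $z\in\F_2^s$ with $z_j\ne b_\nu$,
\[
\Bigl|\sum_{a\in S}\hat f_{j,l}(a)\chi_a(z)\,y(t,a,b)\Bigr|\le\frac\eps r,\qquad
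\Bigl|\sum_{a\in S}\hat f_{j,l}(a)\chi_a(z)\,y^+(t,a,b)\Bigr|\le\frac\eps r .
\]
\end{itemize}
Because $f_{j,l}$ has rank at most $L$, the vector $(\hat f_{j,l}(a)\chi_a(z))_{a\in S}$ takes at most $2^L$ values as $z$ varies. So the number of distinct inequalities is at most
\begin{equation}\label{eq:m}
m:=n+(T+4)|S|+16\,Tr2^L .
\end{equation}
We write them as $|c_i^Ty|\le1$, $i=1,\dots,m$, in a fixed layout, filling unused places with copies of $|y_0|\le1$. Each $c_i$ then depends on at most one instruction.

\begin{lemma}\label{lem:poly}
If the program accepts, some $y\in\mathcal Y$ has $y_0=1$. If it rejects, every $y\in\mathcal Y$ has $|y_0|\le\vartheta:=14\,T\eps$.
\end{lemma}

\begin{proof}
We will use the identity
\begin{equation}\label{eq:step}
\chi_a(z^t)=(-1)^{a_j\,g_t(b^t)}\chi_a(z^{t-1}),\qquad j=j_t^0 .
\end{equation}

Suppose the program accepts. Set $y_0=1$ and $y(t,a,b)=\chi_a(z^{t-1})\mathbf 1\{b=b^t\}$. By (\ref{eq:step}), $y^+(t,a,b)=\chi_a(z^t)\mathbf 1\{b=b^t\}$. So (a) holds and the left sides in (b) vanish. The sums in (c) vanish unless $b=b^t$. In that case they equal $f_{j,l}(z+z^{t-1})$ and $f_{j,l}(z+z^t)$. Bit $j$ of both arguments is $1$, because $z^{t-1}_j=z^t_j=b_\nu\ne z_j$. Hence (c) follows from Definition~\ref{def:finger}(ii).

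Suppose the program rejects, and let $y\in\mathcal Y$. Put
\[
\Phi_t(b)=\sum_a\hat f(a)\chi_a(z^{t-1})\,y(t,a,b),\qquad
\Phi_t^+(b)=\sum_a\hat f(a)\chi_a(z^t)\,y^+(t,a,b).
\]
By (\ref{eq:step}), $\Phi_t^+(b^t)=\Phi_t(b^t)$. If $b\ne b^t$, choose $\nu$ with $b_\nu\ne b^t_\nu$. Sum (c) over $l$, taking $z=z^{t-1}$ in the first inequality and $z=z^t$ in the second. By Definition~\ref{def:finger}(i), this gives
\[
|\Phi_t(b)|\le\eps,\qquad|\Phi_t^+(b)|\le\eps\qquad(b\ne b^t).
\]
Next, combine the inequalities (b) with the coefficients $\hat f(a)\chi_a(z)$, taking $z=z^0=0$, $z=z^t$ and $z=z^{T-1}$ in the three lines. Since $g_T(b^T)=0$, we get
\[
\Bigl|f(0)y_0-\sum_b\Phi_1(b)\Bigr|\le\eps,\qquad
\Bigl|\sum_b\Phi_t^+(b)-\sum_b\Phi_{t+1}(b)\Bigr|\le\eps,\qquad
|\Phi_T(b^T)|\le\eps .
\]
Each sum over $b$ has three terms besides the one for the true pair. Therefore
\[
|f(0)y_0-\Phi_1(b^1)|\le4\eps,\qquad|\Phi_t(b^t)-\Phi_{t+1}(b^{t+1})|\le7\eps .
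\]
Adding these estimates yields $|f(0)y_0|\le7T\eps$, and $f(0)\ge1/2$.
\end{proof}

To obtain a design problem, we make every parameter except the first easy to estimate. Fix $p\in[-\infty,0)$, with the convention $1/p=0$ for $p=-\infty$, and put $\psi_p:=n^{1/p}\phi_p$. Since $p<0$, we have $\psi_p(C)\le\lambda_{\min}(C)$. Let $\Lambda$ be the least positive integer with $\Lambda^2\vartheta^2\ge n^{1-1/p}$, and define
\[
x_i:=\Diag(1,\Lambda,\dots,\Lambda)\,c_i,\qquad i=1,\dots,m,
\]
where the first coordinate is that of $y_0$. By (a), these points span $\R^n$.

\begin{lemma}\label{lem:design}
If the program accepts, every design has $\lambda_{\min}(M(u))\le1$. If it rejects, some design has $\psi_p(M(u))\ge2^{1/p-1}\vartheta^{-2}$.
\end{lemma}

\begin{proof}
If the program accepts, take $y\in\mathcal Y$ with $y_0=1$ and divide its other coordinates by $\Lambda$. The resulting vector $\tilde y$ has $\|\tilde y\|\ge1$ and $|x_i^T\tilde y|\le1$ for all $i$. So $\lambda_{\min}(M(u))\le\tilde y^TM(u)\tilde y\le1$.

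If it rejects, we argue as in Elfving's theorem \cite{Elf}. Let $e_0$ be the first unit vector. By Lemma~\ref{lem:poly} and linear programming duality, $e_0=\sum_i\mu_ic_i$ with $\sum_i|\mu_i|\le\vartheta$. Then also $e_0=\sum_i\mu_ix_i$. By the Cauchy-Schwarz inequality, the design $u'$ proportional to $(|\mu_i|)$ has $M(u')\succeq\vartheta^{-2}e_0e_0^T$. By (a), the other $n-1$ unit vectors, multiplied by $\Lambda$, are among the points. Let $u''$ be uniform on them, and let $u=(u'+u'')/2$. Then
\[
M(u)\succeq\frac1{2\vartheta^2}\Diag\bigl(1,n^{-1/p},\dots,n^{-1/p}\bigr).
\]
The value of $\psi_p$ on the last diagonal matrix is $(1+(n-1)/n)^{1/p}\ge2^{1/p}$.
\end{proof}

The gap is thus about $\rho=(T\eps)^{-2}$. When $r$ is negligible, the number of parameters is about $T\eps^{-2}=\rho T^3$. The next theorem makes this count precise.

\begin{theorem}[Reduction]\label{thm:red}
Fix $p\in[-\infty,0)$, $\beta>0$ and $\zeta>0$. There are constants $\eta\in(0,1)$ and $C$ with the following property. For every integer $k\ge1$ and all $T\ge T_0(k)$, there is a circuit of size at most $T^{Ck^{1-\eta}}$ and depth $\bigO(\log T)$ that maps each instance of $\mathrm{EVAL}_k$ of length $T$ to a design problem such that
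\begin{itemize}
\item[a.] $n\le T^{3+\beta+\zeta}$ and $N\le T^{Ck^{1-\eta}}$;
\item[b.] if the program accepts, every design has $\lambda_{\min}(M(u))\le1$;
\item[c.] if the program rejects, some design has $\psi_p(M(u))\ge T^\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose an integer $h\ge2$ so large that $\alpha:=(2+\beta)/(2h-3)$ satisfies $7\alpha\le\zeta$, and let $\eta=1/(2h)$. Let $K$ be the power of two with $T^\alpha\le K<2T^\alpha$, and let $s=\lceil k\log_2T\rceil$. All estimates below are for $T$ large in terms of $k$ and the fixed constants. In particular, $K$ exceeds any fixed polynomial in $s$ and $\log K$.

Apply Lemma~\ref{lem:finger} and then Lemma~\ref{lem:sample}. The resulting error is $2B(s/K)^h\le K^{1-h}$, so we may take $\eps=K^{1-h}$. The spectrum satisfies
\[
|S|\le12\,s(2hK)^2(K/s)^{2h}\ln(8sr2^s)\le K^{2h+3}.
\]
Since $\lambda\ge(4h+1)\alpha\log_2T\ge4\log_2T$, we have $s/\lambda\le k$ and $d\le2k^{\eta}$. Hence
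\[
L\le\lambda(4h)^{2h-1}k^{1-\eta}\le C_1k^{1-\eta}\log_2T,
\]
where $C_1$ depends only on $h$ and $\beta$. Build the points $x_i$ as above, with $\eps_0=\eps/(B|S|)$.

Part b is in Lemma~\ref{lem:design}. Part c also follows from that lemma, because
\begin{equation}\label{eq:gap}
\vartheta^{-2}=\frac{K^{2h-2}}{196\,T^2}\ge\frac K{196}\,T^\beta\ge2^{1-1/p}\,T^\beta .
\end{equation}
For part a,
\[
n\le5TK^{2h+3}\le5\cdot2^{2h+3}\,T^{3+\beta+6\alpha}\le T^{3+\beta+\zeta}.
\]
By the statements on coefficients in Lemmas~\ref{lem:finger} and~\ref{lem:sample}, the entries of the $x_i$ are rationals with $\bigO(L+\log T)$ bits. Together with (\ref{eq:m}), this gives $N\le T^{C_2k^{1-\eta}}$ with $C_2$ independent of $k$.

Finally, the fingerprint does not depend on the program, so it can be built into the circuit. Each output bit is a function of at most one instruction, that is, of $\bigO(\log s)$ input bits. It can therefore be computed with $s^{\bigO(1)}$ gates in depth $\bigO(\log s)$. We may take $C=C_2+1$.
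\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Lower Bound}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose that Assumption~\ref{ass:seq} holds. Fix $p\in[-\infty,0)$, $c>1$, $\kappa\in[0,1)$ and $\delta>0$. No parallel algorithm finds a $cn^\kappa$-approximate design for $(\D_p)$ in time
\[
n^{(1-\kappa)/3-\delta}(\log N)^{\bigO(1)} .
\]
The same holds for algorithms that only return a number between $\phi_p^*/(cn^\kappa)$ and $\phi_p^*$.
\end{theorem}

\begin{proof}
Suppose there is such an algorithm. We may assume that $\delta<(1-\kappa)/3$. For $\zeta>0$ put
\[
\beta=\frac{\kappa(3+\zeta)}{1-\kappa}+\zeta,\qquad\text{so that}\qquad
3+\beta+\zeta=\frac{3+\zeta}{1-\kappa}+\zeta\quad\text{and}\quad\kappa(3+\beta+\zeta)<\beta .
\]
As $\zeta\to0$, the product $(3+\beta+\zeta)\bigl((1-\kappa)/3-\delta\bigr)$ tends to $1-3\delta/(1-\kappa)\le1-3\delta$. Fix $\zeta$ so that this product is at most $1-2\delta$, and take $\eta$ and $C$ from Theorem~\ref{thm:red}. None of these constants depends on $k$.

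Given an instance of $\mathrm{EVAL}_k$ with $T$ large, apply the reduction and then the algorithm, obtaining a design $u$. We have $cn^\kappa\le T^\beta/2$. If the program accepts, then $\lambda_{\min}(M(u))\le1$. If it rejects, then
\[
\lambda_{\min}(M(u))\ge\psi_p(M(u))\ge T^\beta/(cn^\kappa)\ge2 .
\]
We decide which case holds by testing whether all leading principal minors of $M(u)-I$ are positive. If the algorithm returns only a number, that number is at most $n^{-1/p}$ in the first case and at least $2n^{-1/p}$ in the second, so one comparison decides.

The whole circuit has depth $T^{1-2\delta}(\log T)^{\bigO(1)}=\bigO(T^{1-\delta})$. Its size is $\bigO(T^{C'k^{1-\eta}})$, with $C'$ independent of $k$. For every $\gamma>0$ we have $C'k^{1-\eta}\le\gamma k$ for all but finitely many $k$. This contradicts Assumption~\ref{ass:seq}.
\end{proof}

\begin{corollary}
Suppose that Assumption~\ref{ass:seq} holds, and fix $\delta>0$.
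\begin{itemize}
\item[a.] For every $p\in[-\infty,0)$, polylogarithmic time suffices for the ratio $2n$ in $(\D_p)$, but not for the ratio $n^\kappa$ with any fixed $\kappa\in(0,1)$.
\item[b.] No parallel algorithm with time $n^{1/3-\delta}(\log N)^{\bigO(1)}$ estimates either of the following within a constant factor: the value $\min\{e^Tv:M(v)\succeq I,\ v\ge0\}$ of a covering semidefinite program of order $n$, or the value of an $\ell_\infty$ regression problem with at most $n$ unknowns.
\end{itemize}
\end{corollary}

\begin{proof}
Part a combines Lemma~\ref{lem:init} and Theorem~\ref{thm:lower}. The covering program has value $1/\phi_{-\infty}^*$, so Theorem~\ref{thm:lower} applies to it with $\kappa=0$. For regression, consider $\min\{\max_i|c_i^Ty|:y_0=1\}$. By Lemma~\ref{lem:poly} and (\ref{eq:gap}), its value is at most $1$ if the program accepts, and at least $1/\vartheta\ge T^{\beta/2}$ if it rejects. The proof of Theorem~\ref{thm:lower} with $\kappa=0$ now applies unchanged.
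\end{proof}

\begin{remark}
Under Assumption~\ref{ass:seq}, part b shows that the exponent in the $n^{1/3}$ bound of \cite{JLS} is optimal among all parallel algorithms. Theorem~\ref{thm:lower} also covers the ellipsoidal inclusion problems of \cite{Ahi}. For $0<q<1$, the largest matrix mean of order $q$ among the matrices $H\succ0$ with $x_i^THx_i\le n$ for all $i$ equals $1/\phi_p^*$, where $p=q/(q-1)<0$ \cite[Theorem 1]{Ahi}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

The D- and A-optimal design problems admit very similar Frank-Wolfe methods, but under Assumption~\ref{ass:seq} their parallel complexities are far apart. The first can be approximated to any constant accuracy in polylogarithmic time. For the second, the exponent of the parallel time at ratio $cn^\kappa$ is exactly $(1-\kappa)/3$, and it is attained by a D-optimal start followed by Frank-Wolfe and multiplicative steps.

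The results have three limits. The lower bound is conditional, and we do not know whether the threshold $n$ follows from $\mathrm{P}\ne\mathrm{NC}$ alone. In the hard instances $m$ is a polynomial in $n$ of large degree, so the case of $m$ close to $n$ is not covered. Finally, the lower bound holds for all $p<0$, while we proved the matching upper bound only for $p=-1$.

\end{document}
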